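# Minimax Bounds for Non-Parametric Tests of Non-Nested Regressors under Rough Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $E[y|x,z]=m(x)$ against the non-nested alternative $E[y|x,z]=g(z)$, where $x\in[0,1]^p$, $z\in[0,1]^q$, and $m,g$ are Hölder of known orders $s,t>0$. The conditional variance is bounded. The marginal laws of $x$ and $z$ obey two-sided mass bounds but need no smoothness, and their maximal correlation is at most $r<1$. We give an explicit exponent $e$, with four regimes, for the uniformly detectable $L^2$ distance $n^{-e}$. A differenced J-test attains it for every $s>0$ when $e\le t/q$, and in particular when $t\ge q/4$. When $e>t/q$, a second test attains it if $r$ is small. If the constant in the mass bounds is large enough, a lower bound matches up to a constant factor, except in part of the range $s>1$, $2s<p\le4s$, where it matches up to an arbitrarily small power of $n$.

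## 1 Introduction

This paper asks how close two non-parametric regressions on non-nested sets of regressors can be if a test is still to tell them apart. The J-test of Davidson and MacKinnon (1981) treats the parametric version of the problem, and Delgado and Stengos (1994) allow a non-parametric alternative. Our source paper, cited as [S], makes both models non-parametric. It shows that a double kernel statistic is asymptotically normal under the null and diverges under a fixed alternative. Its bandwidth conditions require the regression functions and the densities to have more than $p/2$ derivatives in $x$ and more than $q/2$ in $z$. It does not study local power.

Lavergne and Vuong (1996) and Liao and Shi (2020) compare the fit of non-nested models, and Lapenta and Lavergne (2022) test whether one encompasses the other. Our null is also that of the significance tests of Fan and Li (1996), Lavergne, Maistre and Patilea (2015), and Lundborg, Kim, Shah and Samworth (2024). The last paper attains the minimax rate $n^{-2s/(4s+p+q)}$ against all $s$-smooth functions of $(x,z)$, under smoothness conditions on the design. I know of no earlier determination of the minimax rate for the non-nested problem.

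We give tests with uniform size and power for all positive smoothness orders, without smoothness of the design, and a lower bound for all tests. At the smoothness orders required in [S], the optimal rate is $n^{-2t/(4t+q)}$. This is the classical rate for a known null (Ingster, 1993; Guerre and Lavergne, 2002). Three further regimes appear for rougher $m$. Unlike [S], we assume compactly supported regressors with regular marginals and maximal correlation below one, and our critical values are conservative. The exact sense in which the bounds match is stated after Theorem 3.

Several tools are borrowed. Close pairs under rough designs were used by Robins, Li, Tchetgen Tchetgen and van der Vaart (2008), and separate subsamples for first-stage estimators by Newey and Robins (2018). The polynomial correction of a close pair was introduced for variance estimation by Aronow and Lopatto (2026) and by Dobriban, Mukherjee, Robins and Wang (2026). From Aronow and Lopatto we also take the idea of realizing truncated interpolation formulas as moments of a prior on the design, with a reweighting for the Poisson factor. Lemma B.4 is a first-order version of their interpolation estimate. The main new steps are a critical value that adapts to the size of $m$, and a prior under which $m(x)$ imitates a high-dimensional $g(z)$ through an unknown coupling of $x$ and $z$.

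Section 2 gives the tests and the theorems, and Section 3 illustrates the rates. Proofs are in Appendix A and supporting lemmas in Appendix B.

## 2 The Test Statistics and Their Separation Rates

We observe $n$ independent copies of $(x,z,y)\in[0,1]^p\times[0,1]^q\times\mathbb R$. The hypotheses are

$$H_0:\ E[y|x,z]=m(x),\qquad H_a:\ E[y|x,z]=g(z).\tag{1}$$

Under $H_a$, the squared $L^2$ distance from $g$ to the functions of $x$ is $E\operatorname{Var}(g(z)|x)$.

To motivate the statistic, take two observations that have the same $x$ and are independent given $x$. Let $\Delta$ denote the difference between them, and put $f=E[y|x,z]$. For any square-integrable function $\varphi$ of $z$,

$$E[2\Delta\varphi\,\Delta y-(\Delta\varphi)^2]=E(\Delta f)^2-E(\Delta f-\Delta\varphi)^2.\tag{2}$$

Under $H_0$ this is non-positive for every $\varphi$. Under $H_a$ with $\varphi=g$, it equals $2E\operatorname{Var}(g(z)|x)$. The first term on the left is the numerator of a J-test. The second will absorb the bias that arises when the two values of $x$ are only close.

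Write $|\cdot|$ for the maximum norm and $B(v,a)$ for its closed balls. Let $s$ and $t$ be the smoothness orders of $m$ and $g$. We distinguish three cases:

$$\text{(a) } s\le1,\qquad\text{(b) } s>1,\ p\le4s,\qquad\text{(c) } s>1,\ p>4s.$$

Put $\bar s=\min(s,1)$, $h_x=n^{-2/(4s+p)}$, $h_z=n^{-2/(4t+q)}$ and $h=\min(n^{-1/p},h_x)$. Then $h=n^{-1/p}$ in case (b) and $h=h_x$ in case (c).

Take six disjoint subsamples $\mathcal S_0,\dots,\mathcal S_5$ of size $n_0=\lfloor n/6\rfloor$. Subtract the mean response of $\mathcal S_0$ from all other responses, and keep the name $y_i$. Let $\hat g_1(z)$ and $\hat g_2(z)$ be the averages of the responses with $z_l\in B(z,b)$ in $\mathcal S_3$ and $\mathcal S_4$ respectively. An empty average is zero.

In case (b) we use $\mathcal S_5$ to remove the local trend in $x$. Let $d_s$ be the number of monomials in $p$ variables of degree less than $s$. Set $W(x)=1$ if

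- exactly $d_s$ points $x_l$ of $\mathcal S_5$ lie in $B(x,h)$, and
- the matrix of these monomials at the points $(x_l-x)/h$ has determinant at least $\lambda_0$ in absolute value.

In that event let $\hat m_x$ be the polynomial of degree less than $s$ that interpolates their responses, and put $\xi(x,x')=\hat m_x(x)-\hat m_x(x')$. Otherwise set $W=\xi=0$. In cases (a) and (c), set $W=1$ and $\xi=0$.

With $\Delta_{ij}\varphi=\varphi(z_i)-\varphi(z_j)$, the sample version of (2) is

$$I_n=\frac1{n_0^2a^p}\sum_{i\in\mathcal S_1}\sum_{j\in\mathcal S_2}1\{|x_i-x_j|\le a\}\,W(x_i)\,\Delta_{ij}\hat g_1\,\big[2\{y_i-y_j-\xi(x_i,x_j)\}-\Delta_{ij}\hat g_2\big].\tag{3}$$

We also use

$$U_x=\frac1{n_0^2h_x^p}\sum_{i\in\mathcal S_1}\sum_{j\in\mathcal S_2}1\{|x_i-x_j|\le h_x\}\,y_iy_j,\tag{4}$$

and $U_z$, defined in the same way from $(z,q,h_z)$.

We next define the classes of distributions. Fix $L>0$, $\kappa\ge1$ and $r\in(0,1)$. Let $\mathcal G_d^s$ be the class of functions on $[0,1]^d$ whose derivatives of orders $0$ to $\ell=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. A law on $[0,1]^d$ is *regular* if it has a density bounded by $\kappa$ and gives mass at least $a^d/\kappa$ to $B(v,a)$, for every $v$ in its support and $0<a\le1$. This is a form of the strong density condition of Audibert and Tsybakov (2007).

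**(A1)** The laws of $x$ and of $z$ are regular, and $\operatorname{Var}(y|x,z)\le1$.

**(A2)** $\operatorname{Var}(E[\varphi(z)|x])\le r^2\operatorname{Var}\varphi(z)$ for every square-integrable $\varphi$.

Assumption (A2) quantifies non-nestedness and excludes common regressors. A joint density need not exist. Let $\mathcal P_0$ contain the laws that satisfy (A1) and $H_0$ with $m\in\mathcal G_p^s$. Let $\mathcal P_a(\rho)$ contain those that satisfy (A1), (A2) and $H_a$ with $g\in\mathcal G_q^t$ and $E\operatorname{Var}(g(z)|x)\ge\rho^2$.

Put $\beta=p/\bar s$, and let $\theta$ equal $2$, $s+1$ and $2s(p+4)/(p+4s)$ in cases (a), (b) and (c) respectively. These values give the identity

$$n^2h^p(\rho/h^s)^\beta=n^\theta\rho^\beta.\tag{5}$$

Define

$$e_1=\frac2{4+q/t},\quad e_2=\frac{\theta+1}{4+\beta+q/t},\quad e_3=\frac\theta{2+\beta},\quad e_4=\frac\theta{4+\beta},$$

$$e=\min\{e_1,\ e_3,\ \max(e_2,e_4)\}.\tag{6}$$

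For constants $0<u_0\le1\le b_0$, the bandwidths are given by

$$\rho_n=n^{-\min(e,\,t/q)},\quad u=u_0\min\{1,(\rho_n/h^s)^{1/\bar s}\},\quad a=uh,\quad b=b_0\rho_n^{1/t}.$$

The J-test rejects $H_0$ when

$$I_n>C_1u^2U_x\,1\{\text{case (c)}\}+C_2\rho_n^2.\tag{7}$$

When $e>t/q$ we also consider a comparison of fit, in the spirit of Lavergne and Vuong (1996). It rejects when

$$U_z>C_3U_x+C_4n^{-2e}.\tag{8}$$

Fix $\alpha\in(0,1)$. Appendix A chooses $\lambda_0,u_0,b_0,C_1,\dots,C_4$ as functions of $(p,q,s,t,L,\kappa,r,\alpha)$. The following theorems hold for all $s,t>0$ and $p,q\ge1$.

**Theorem 1** *For all large $n$, test (7) rejects with probability at most $\alpha$ under every law in $\mathcal P_0$. If $e>t/q$, so does test (8).*

**Theorem 2** *There is $r_0>0$, depending only on $(p,q,s,t,L,\kappa)$, with the following property. For each $\alpha'\in(0,1)$ there is $C_*$ such that, for all large $n$:*

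*(i) test (7) rejects with probability at least $1-\alpha'$ under every law in $\mathcal P_a(C_*n^{-\min(e,\,t/q)})$;*

*(ii) if $e>t/q$ and $r\le r_0$, test (8) rejects with probability at least $1-\alpha'$ under every law in $\mathcal P_a(C_*n^{-e})$.*

**Theorem 3** *Let $\kappa\ge4^{p+1}$, $r\in(0,1)$ and $\varepsilon,\eta>0$. Put $\underline\rho_n=n^{-e-\eta}$ if case (b) holds and $e<e_1$, and $\underline\rho_n=n^{-e}$ otherwise. There is $c>0$ such that, for all large $n$, every test satisfies*

$$\sup_{P\in\mathcal P_0}P(\text{reject})+\sup_{P\in\mathcal P_a(c\underline\rho_n)}P(\text{accept})\ge1-\varepsilon.$$

*This remains true if (A2) is also imposed under the null.*

If $t\ge q/4$, then $e\le e_1\le t/q$. So for $t\ge q/4$ and $\kappa\ge4^{p+1}$, the minimax exponent is $e$ for every $s>0$ and every $r<1$, and the J-test attains it. If $s\ge p/2$, then $(\theta-1)/\beta=s/p\ge1/2$, so $e_2,e_3\ge e_1$ and $e=e_1$.

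Two gaps remain. The factor $n^{-\eta}$ in Theorem 3 is present in part of the range $s>1$, $2s<p\le4s$. When $e>t/q$ and $r>r_0$, the theorems only place the exponent between $t/q$ and $e$. In all other cases with $\kappa\ge4^{p+1}$, the bounds agree up to a constant factor.

## 3 Numerical Values of the Exponent

The exponents have a simple interpretation. Resolving an alternative of size $\rho$ takes $K=\rho^{-q/t}$ cells in $z$. When close pairs are scarce, about $N=n^\theta\rho^\beta$ of them are close enough in $x$ to remove $m$ up to an error $\rho$. The requirements

$$n^2\rho^4\ge K,\qquad nN\rho^4\ge K,\qquad N\rho^2\ge1$$

give $e_1,e_2,e_3$. Replacing $K$ by $n$ in the second gives $e_4$. The three requirements have the same form as those of Gerber and Polyanskiy (2022) for likelihood-free testing, although here $N$ depends on $\rho$.

In case (c), $\theta$ exceeds the value $s+1$ delivered by polynomial correction. This gain comes from the non-nested structure. A smooth $m$ with a large gradient has a large norm and inflates the critical value in (7), whereas under $H_a$ that inflation stays below the signal.

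**Table 1. Values of (6), and the sense in which the bounds match for $\kappa\ge4^{p+1}$**

| $(s,t,p,q)$ | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e$ | Match |
|---|---|---|---|---|---|---|
| (2,2,2,2) | 2/5 | 4/7 | 3/4 | 1/2 | 2/5 | up to constants |
| (1,1,4,2) | 1/3 | 3/10 | 1/3 | 1/4 | 3/10 | up to constants |
| (1,1,6,1) | 2/5 | 3/11 | 1/4 | 1/5 | 1/4 | up to constants |
| (2,1,6,1) | 2/5 | 4/11 | 3/8 | 3/10 | 4/11 | in the exponent |
| (2,2,12,2) | 2/5 | 21/85 | 8/35 | 1/5 | 8/35 | up to constants |
| (1,1,7,6) | 1/5 | 3/17 | 2/9 | 2/11 | 2/11 | up to constants if $r\le r_0$ |

For $e<e_1$, the lower bound uses supports that change with $n$ and joint densities that are not uniformly bounded. It is not claimed for smaller classes of designs. No simulations were run.

## Appendix A

In the proofs of Theorems 1 and 2, $c$ and $C$ are positive constants depending only on $(p,q,s,t,L,\kappa)$. Constants $C'$ may also depend on $u_0,b_0$ and the error probabilities. Statements hold for $n$ beyond a threshold that is uniform over the class. An event is *likely* if its probability is at least $1-\alpha/4$ (in Theorem 2, $1-\alpha'/4$). Each conclusion uses at most three likely events.

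By Chebyshev's inequality, it is likely that the mean response of $\mathcal S_0$ is within $C'n^{-1/2}\le1$ of its expectation. We condition on such an $\mathcal S_0$, and let $y,f,m,g$ refer to the centred response. Thus

$$E[y^2|x,z]\le C,\qquad(Ey)^2\le C'/n,\tag{A.1}$$

and $m$ or $g$ differs from a member of its Hölder class by a constant. Write $\|\cdot\|$ for the $L^2(P)$ norm, $f_x=E[y|x]$ and $f_z=E[y|z]$.

### Proof of Theorem 1

Let $\mu=a^{-p}1\{|x-x'|\le a\}\,P\otimes P$, a measure on pairs of observations, and let $\Delta$ be the difference within a pair. Define

$$\bar g=E\hat g_1,\quad\bar W=EW,\quad G=\Delta\bar g,\quad D=\Delta f-\frac{E\xi}{\bar W},\quad\|\varphi\|_W^2=\int\varphi^2\,\bar W\,d\mu.$$

Proposition 1 below shows that $c\le\bar W\le1$. Proposition 2 shows that

$$EI_n=\|D\|_W^2-\|D-G\|_W^2,\tag{A.2}$$

and that the following event is likely:

$$|I_n-EI_n|\le\tfrac18\big(\|D\|_W^2+\|G\|_W^2\big)+C'\rho_n^2.\tag{A.3}$$

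The right side of (A.2) is at most $2\|D\|_W^2-\frac12\|G\|_W^2$. Hence on (A.3),

$$I_n\le3\|D\|_W^2+C'\rho_n^2.$$

We now bound $D$ under $H_0$, using $u^{\bar s}h^s\le\rho_n$.

In case (a), $|D|=|\Delta m|\le La^s\le L\rho_n$.

In case (b), when $W=1$ and $|x-x'|\le uh$, Cramer's rule gives

$$\xi=\sum_l\omega_ly_l,\qquad|\omega_l|\le Cu,\tag{A.4}$$

where the sum is over the $d_s$ interpolation points and the weights depend only on the values of $x$. The expression $m(x)-m(x')-\sum_l\omega_lm(x_l)$ vanishes when $m$ is replaced by its Taylor polynomial at $x$. It is therefore at most $Ca^s+Cuh^s\le C\rho_n$ in absolute value. Its conditional mean given $W=1$ is $D$, so $|D|\le C\rho_n$.

In case (c), $h=h_x$. Lemmas B.1 and B.2 give $\|D\|_W^2\le Cu^2(\|m\|^2+h^{2s})$. By Proposition 3, it is likely that $\|m\|^2\le4\kappa U_x+C'h^{2s}$.

In every case, therefore, (7) fails on these likely events for a suitable $C_1$ of type $C$ and $C_2$ of type $C'$. The constant $C_1$ does not depend on $u_0$ or $b_0$. These two are fixed in the proof of Theorem 2, and $C_2$ is fixed after them.

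Now suppose $e>t/q$. Then $e_1>t/q$, so $q>4t$ and $e\le e_1<1/4$. Also $e\le e_4$, since $e>e_4$ and $e>t/q$ would together give $e>e_2$, contrary to (6). The number $2s/(4s+p)$ is at least $1/4$ if $p\le4s$ and equals $e_4$ otherwise. Hence

$$\max(h_x^{2s},h_z^{2t})\le n^{-2e}.\tag{A.5}$$

Under $H_0$ we have $\|f_z\|\le\|m\|$. On the events of Proposition 3,

$$U_z\le C\|m\|^2+C'n^{-2e}\le C_3U_x+C_4n^{-2e},$$

with $C_3$ of type $C$. It remains to prove the three propositions.

Call a random function $V$ of the regressors of a pair *stable* if $EV^2\le C$ at $\mu$-almost every pair and, for every non-random $\varphi\in L^2(\mu)$,

$$\operatorname{Var}\int V\varphi\,d\mu\le\frac Cn\int\varphi^2d\mu.$$

**Proposition 1** *For a suitable $\lambda_0$, we have $\bar W\ge c$ on the support of $x$. The functions $\Delta\hat g_1,\Delta\hat g_2,W,\xi$ are stable, and $\operatorname{Var}\hat g_1(z)\le C/(nb^q)$ on the support of $z$.*

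*Proof:* The claims on $W$ and $\xi$ need proof only in case (b), where $nh^p=1$. The number of points in $B(x,h)$ is binomial with mean between $c$ and $C$, so it equals $d_s$ with probability at least $c$. Given this, the rescaled points are independent, with densities at most $\kappa^2$ on $[-1,1]^p$. The determinant is a non-zero polynomial in them, so its absolute value exceeds a small $\lambda_0$ with probability at least $1/2$.

The second moments are bounded by (A.1) and (A.4). For the variances we use the Efron–Stein inequality: if $Z$ is a function of independent variables and $Z_l$ does not depend on the $l$-th, then $\operatorname{Var}Z\le\sum_lE(Z-Z_l)^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

Let $V^-$ be $V$ recomputed without one observation of its subsample. Suppose $V-V^-$ vanishes outside a random set of $\mu$-measure at most $v_1$, and $E(V-V^-)^2\le v_2$ at almost every pair. Efron–Stein and Cauchy–Schwarz give

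$$\operatorname{Var}\int V\varphi\,d\mu\le n_0v_1v_2\int\varphi^2d\mu.\tag{A.6}$$

For $W$ and $\xi$, the deleted point matters only if it is within $h$ of $x$. Conditional second moments given the regressors are bounded. So (A.6) holds with $v_1,v_2\le C/n$.

For $\hat g_1$, deleting observation $l$ gives

$$\hat g_1(z)-\hat g_1^-(z)=1\{z_l\in B(z,b)\}\,\frac{y_l-\hat g_1^-(z)}{\nu+1}.$$

Here $\nu$ is binomial with parameters $n_0-1$ and $P_b=P(z_l\in B(z,b))\ge b^q/\kappa$. Since

$$E(\nu+1)^{-2}\le2E\frac1{(\nu+1)(\nu+2)}\le\frac2{(n_0P_b)^2},$$

we may take $v_2=C/(n^2b^q)$ and $v_1=Cb^q$. This proves stability of $\hat g_1(z)$, of $\hat g_1(z')$ and of their difference. Efron–Stein also gives $\operatorname{Var}\hat g_1(z)\le n_0v_2$. The same argument applies to $\hat g_2$. ∎

**Proposition 2** *Under either hypothesis, (A.2) holds and (A.3) is likely.*

*Proof:* Put $N=n^2a^p\le n$, $G_k=\Delta\hat g_k$ and $V=2W\Delta f-2\xi-WG_2$. Given $\mathcal S_3,\mathcal S_4,\mathcal S_5$, the mean of $I_n$ is $\tilde I=\int G_1V\,d\mu$. The factors $G_1$ and $V$ are independent, with means $G$ and $\bar W(2D-G)$. This proves (A.2).

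By Lemma B.2, independence and (A.1), the expected conditional variance is at most $CN^{-1}\int EG_1^2\,d\mu$. By Proposition 1,

$$\int EG_1^2\,d\mu\le C\{\|G\|_W^2+(nb^q)^{-1}\}.$$

The product $WG_2$ is stable, because $W$ and $G$ are bounded and

$$\operatorname{Var}\int\varphi WG_2\,d\mu=E\operatorname{Var}\Big(\int\varphi WG_2\,d\mu\,\Big|\,\mathcal S_5\Big)+\operatorname{Var}\int\varphi GW\,d\mu.$$

Since $\Delta f$ is bounded, $V$ is stable too. Conditioning on $G_1$ gives

$$\operatorname{Var}\tilde I\le\frac Cn\int\{EG_1^2+(EV)^2\}\,d\mu.$$

Altogether,

$$\operatorname{Var}I_n\le\frac CN\Big\{\|D\|_W^2+\|G\|_W^2+\frac1{nb^q}\Big\}.\tag{A.7}$$

We claim that

$$N\rho_n^2\ge u_0^p,\qquad Nnb^q\rho_n^4\ge u_0^p.\tag{A.8}$$

Let $\bar e=\min(e,t/q)$, so that $nb^q\ge b_0^q\ge1$. We have $\bar e\le e_1$ and $\bar e\le e_3$. We also have $\bar e\le e_2$. Indeed, $\bar e\le\max(e_2,e_4)$, and if $\bar e\le e_4$ we add the inequalities $\bar e(4+\beta)\le\theta$ and $\bar eq/t\le1$.

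If $\rho_n\le h^s$, then $N=u_0^pn^\theta\rho_n^\beta$ by (5), and (A.8) follows from $\bar e\le e_3$ and $\bar e\le e_2$. If $\rho_n>h^s$, then $N/u_0^p=n^2h^p$ is either $n$ or $h^{-4s}>\rho_n^{-4}$. In the first event (A.8) follows from $\bar e\le e_1<1/2$. In the second it follows from $nb^q\ge1$.

Thus $\operatorname{Var}I_n\le C'\rho_n^2(\|D\|_W^2+\|G\|_W^2+\rho_n^2)$. Chebyshev's inequality and $\sqrt{AB}\le A/8+2B$ give (A.3). ∎

**Proposition 3** *It is likely that $U_x\le C\|f_x\|^2+C'h_x^{2s}$ and, under $H_0$, also $U_x\ge\|m\|^2/(4\kappa)-C'h_x^{2s}$. It is likely that $U_z\le C\|f_z\|^2+C'h_z^{2t}$ and, under $H_a$, also $U_z\ge\|g\|^2/(4\kappa)-C'h_z^{2t}$.*

*Proof:* Let $\mu_x$ be the pair measure with bandwidth $h_x$. By Lemma B.2,

$$EU_x=\int f_x(x)f_x(x')\,d\mu_x\le C\|f_x\|^2.$$

Since $n^2h_x^p=h_x^{-4s}$ and $n^{-1}\le h_x^{2s}$, the same lemma gives $\operatorname{Var}U_x\le Ch_x^{2s}(h_x^{2s}+\|f_x\|^2)$. It is therefore likely that

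$$|U_x-EU_x|\le\|f_x\|^2/(4\kappa)+C'h_x^{2s}.$$

Under $H_0$, $f_x=m$. Lemma B.1, with $H$ a large constant multiple of $h_x$, yields

$$EU_x=\int m(x)^2d\mu_x-\frac12\int(\Delta m)^2d\mu_x\ge\frac{\|m\|^2}{2\kappa}-Ch_x^{2s}.$$

The proof for $U_z$ is symmetric. This also completes the proof of Theorem 1. ∎

### Proof of Theorem 2

Let $\gamma^2=\operatorname{Var}g(z)$, which is at least the squared separation. For large $C_*$, (A.1) gives $\gamma^2\le\|g\|^2\le2\gamma^2$.

(i) Put $\Gamma=\|\Delta g\|_W$. Conditioning on $(x,x',z')$ and using Lemma B.2 and (A2),

$$\Gamma^2\ge cE\operatorname{Var}(g(z)|x)\ge c(1-r^2)\gamma^2.\tag{A.9}$$

In cases (a) and (c), $D=\Delta g$. In case (b), (A.4), Cauchy–Schwarz and $nh^p=1$ give

$$(E\xi)^2\le Cu^2\big(nE[1\{x_l\in B(x,h)\}|g(z_l)|]\big)^2\le Cu^2nE[1\{x_l\in B(x,h)\}g(z_l)^2].$$

Integrating over the pair, we get $\|D-\Delta g\|_W\le Cu_0\gamma$ in all cases.

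Next, $\bar g(z)$ equals $E[g(z_l)|z_l\in B(z,b)]$ times the probability that the ball contains a point of $\mathcal S_3$. That probability is at least $1-\exp(-cb_0^q)$. Lemma B.1 with $H=b_0b$ therefore gives

$$\|G-\Delta g\|_W\le C\|\bar g-g\|\le C\{b_0^{-\min(t,1)}+\exp(-cb_0^q)\}\gamma+C'\rho_n.$$

By Proposition 3, it is likely that the critical value in (7) is at most $Cu_0^2\gamma^2+C'\rho_n^2$.

Now choose $u_0$ small and $b_0$ large, depending only on $(p,q,s,t,L,\kappa,r)$, and then take $C_*$ large. By (A.9), we can make $\|D-\Delta g\|_W$ and $\|G-\Delta g\|_W$ at most $\Gamma/10$. We can also make both the critical value and the term $C'\rho_n^2$ in (A.3) at most $\Gamma^2/10$. Then (A.2) and (A.3) give

$$I_n\ge\big(0.9^2-0.2^2-\tfrac14\cdot1.1^2-0.1\big)\Gamma^2>0.3\,\Gamma^2,$$

and the test rejects.

(ii) By (A2) and (A.1), $\|f_x\|^2\le r^2\gamma^2+C'/n$. On the events of Proposition 3, (A.5) gives

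$$U_z-C_3U_x\ge\Big(\frac1{4\kappa}-CC_3r^2\Big)\gamma^2-C'n^{-2e}.$$

Take $r_0^2=1/(8\kappa CC_3)$ and $C_*$ large. ∎

### Proof of Theorem 3

Let $c_*\in(0,1/2]$ be a small constant. From now on $c$ and $C$ may depend on $r$ and $\eta$, but not on $c_*$. All responses take the values $\pm1$, so their conditional variance is at most one.

Put $\rho=n^{-e}$ and $\delta=c_*\underline\rho_n$. Let $K$ be the largest $q$-th power of an integer not exceeding $\min(n,\rho^{-q/t})$. Divide $[0,1]^q$ into equal cubes $Z_1,\dots,Z_K$. Fix a smooth $\psi\ne0$ with compact support in $(0,1)^q$, $|\psi|\le1$ and $\int\psi=0$. Let $\psi_k$ be its copy on $Z_k$, and set

$$g_\sigma=\delta\sum_{k=1}^K\sigma_k\psi_k,\qquad\sigma\text{ uniform on }\{-1,1\}^K.\tag{A.10}$$

Since $\delta\le c_*K^{-t/q}$, we have $g_\sigma\in\mathcal G_q^t$ for small $c_*$.

Suppose first that $e=e_1$, where the argument is Ingster's. For this case only, define $K$ with $\rho^{-q/t}$ in place of the minimum. Take $x,z$ independent and uniform, and compare $m=0$ with (A.10). The separation is $c\delta$. By Lemma B.3 with all $w_i=0$, the Kullback–Leibler divergence is at most $Cn^2\delta^4/K\le Cc_*^4$. Pinsker's inequality proves the theorem in this case.

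Assume henceforth that $e<e_1$, so that $e=\min\{e_3,\max(e_2,e_4)\}\ge e_4$. With $N_*=n^\theta\rho^\beta$,

$$N_*\rho^2\min(1,n\rho^2/K)\le C.\tag{A.11}$$

Indeed, if $e=e_3$ then $N_*\rho^2=1$. Otherwise $e\ge e_2$ and $e\ge e_4$, so $N_*n\rho^4/K\le CN_*\max(\rho^4,n\rho^{4+q/t})\le C$. Because $e<e_1<1/2$, we also have $n\rho^2\min(1,n\rho^2/K)\ge n^c$. With (A.11), this gives $N_*\le Cn^{1-c}$.

Define

$$(H,u_*)=\begin{cases}(\rho^{1/s},\,1)&\text{in case (a)},\\(n^{-\eta/s}h,\,\rho/h^s)&\text{in case (b)},\\(h,\,\rho/h^s)&\text{in case (c)}.\end{cases}$$

Round $H$ up so that $1/H$ is an integer. Put $M=H^{-p}$ and $\tau=2n/M$. For large $n$,

$$\rho\le u_*\le1,\quad\delta\le c_*u_*H^s,\quad\tau\le n^{-c},\quad n^2H^{p+4s}\le C,\quad n^2H^pu_*^p\le CN_*.\tag{A.12}$$

To check this, use (5) and the following facts. In case (a), $n^2H^p\asymp N_*$ and $N_*\rho^4\le1$. In case (b), $N_*=nu_*^p$ and $h=n^{-1/p}\le h_x$. In case (c), $h^s=n^{-e_4}$ and $nh^p=n^{-(p-4s)/(p+4s)}$.

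Fix an integer $R\ge2$ such that $n\tau^R\to0$. For $2\le k\le R$, apply Lemma B.4 with the largest integer $J\ge0$ such that

$$2^J\le\max\{1,\ u_*^{-1}(\log n)^{2-k}\}.$$

Then $J\le C\log n$. The lemma gives a random polynomial $T$ with coefficients bounded by $C/u_*$, factors $A_1,\dots,A_k$, a function $\Lambda$, and a weight $w^{(k)}$ with

$$\int(1-w^{(k)})\le Cu_*^p(\log n)^{(p+1)(k-2)}.\tag{A.13}$$

For $k=1$ take $T=A_1=\Lambda=w^{(1)}=1$. Given $x_1,\dots,x_k$, write $w_i=w^{(k)}(x_i;(x_l)_{l\ne i})$.

We first build the prior on a single cube of $x$-values. Let $\lambda=r^2/4$. A *state* is a pair $(\pi,F)$ such that

- $\pi\ge1-2\lambda$ is a probability density on $[0,1]^q$ that is constant on each $Z_k$;
- $F$ is a function on $[0,1]^p\times[0,1]^q$ with $|F(x,z)-\zeta\pi(z)|\le\lambda\pi(z)$ for some constant $\zeta\in[2,3]$.

In particular $\pi\le F\le4\pi$. For fixed points $(x_l,z_l)_{l\le k}$, put

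$$\mathcal L(F)=\exp\Big(-\tau\int F\Big)\prod_{l=1}^kF(x_l,z_l).$$

This is proportional to their likelihood under a Poisson process of intensity $\tau F$.

**Proposition 4** *There is a random state $(\pi,F)$, whose law does not depend on $\sigma$, with $E\pi\equiv1$. On the same probability space there are random polynomials $m_\sigma$, of degree less than $R$ and with coefficients bounded by $Cc_*H^s$, such that*

$$E[m_\sigma(x_i)\mathcal L(F)]=w_i\,g_\sigma(z_i)\,E\mathcal L(F)\tag{A.14}$$

*for every $\sigma$, all $1\le i\le k\le R$ and all points $(x_l,z_l)_{l\le k}$.*

*Proof:* We define a random transition from any state $(\pi,F)$. Draw $j$ uniformly from $\{1,\dots,R\}$. Given $j$, draw independently

- $(T,A_1,\dots,A_j)$ as above, for $j$ points;
- an index $\iota\in\{1,\dots,K\}$ with probabilities $\pi_\iota=\int_{Z_\iota}\pi$;
- $\zeta_0$ uniform on $[2,3]$, and $\zeta_1,\dots,\zeta_j$ uniform on $[-\lambda^2/(4R),\lambda^2/(4R)]$.

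Put $V_1=A_1(x)\psi_\iota(z)F/\pi_\iota$ and $V_l=A_l(x)F$ for $2\le l\le j$. Define

$$\pi'=1-2\lambda+\lambda\pi+\lambda K1_{Z_\iota},\qquad F'=\zeta_0\pi'+\sum_{l=1}^j\zeta_lV_l.$$

We have $|V_1|\le4K1_{Z_\iota}$ and $|V_l|\le4\pi$ for $l\ge2$. So every $|V_l|$ is at most $4\pi'/\lambda$, and $(\pi',F')$ is a state. The transition does not involve $\sigma$, and $E\pi'=1-2\lambda+2\lambda\pi$.

Moment matrices of uniform laws are invertible. Hence there are fixed polynomials $\Theta_0,\Theta_1$ such that, for $0\le l\le R$,

$$E[\Theta_0(\zeta_0)\zeta_0^l]=1\{l=0\},\qquad E[\Theta_1(\zeta_1)\zeta_1^l]=1\{l=1\}.$$

Attach to the transition the polynomial

$$m'(x)=\frac{R\,\delta\sigma_\iota}{(j-1)!}\;\Theta_0(\zeta_0)\prod_{l=1}^j\Theta_1(\zeta_l)\;\exp\Big(\tau\int(F'-F)\Big)\,T(x).$$

Its coefficients are bounded by $C\delta/u_*\le Cc_*H^s$.

The product $\prod_{l\le k}F'(x_l,z_l)$ is a homogeneous polynomial of degree $k$ in $\zeta_0,\dots,\zeta_j$. Averaging it against the $\Theta$ factors extracts the coefficient of $\zeta_1\cdots\zeta_j$. This is zero unless $j=k$. If $j=k$, it is $\sum_\varsigma\prod_lV_l(x_{\varsigma(l)},z_{\varsigma(l)})$, summed over permutations $\varsigma$.

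Averaging over $\iota$ turns $\delta\sigma_\iota\psi_\iota/\pi_\iota$ into $g_\sigma$. Averaging over $(T,A_1,\dots,A_k)$ produces $\Lambda$, which is symmetric in its last $k-1$ arguments. Thus

$$E[m'(x)\mathcal L(F')\,|\,\pi,F]=\mathcal L(F)\sum_{i=1}^kg_\sigma(z_i)\,\Lambda\big(x;x_i,(x_l)_{l\ne i}\big).$$

At $x=x_i$ the right side is $w_ig_\sigma(z_i)\mathcal L(F)$.

Start from the constant state $(1,2)$ and iterate the transition, obtaining $F_0,F_1,\dots$. Stop after an independent number $S$ of steps, with $P(S=l)=2^{-l-1}$ for $l\ge0$. Let $(\pi,F)$ be the final state. Set $m_\sigma=0$ if $S=0$, and otherwise let $m_\sigma$ be twice the polynomial attached to the last step. Then $E\pi\equiv1$, and

$$E[m_\sigma(x_i)\mathcal L(F_S)]=\sum_{l\ge1}2^{-l}w_ig_\sigma(z_i)E\mathcal L(F_{l-1})=w_ig_\sigma(z_i)E\mathcal L(F_S).\qquad∎$$

Divide $[0,1]^p$ into $M$ cubes of side $H$. The *core* of a cube is the concentric cube of side $H/2$, which we identify affinely with $[0,1]^p$. Draw $\sigma$. Independently of it, draw $M$ independent copies $(\pi^j,F^j,m^j_\cdot)$ of the objects in Proposition 4.

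Let $(x,z)$ have density proportional to $F^j$ when $x$ is in core $j$, with one overall normalizing constant, and zero density elsewhere. Multiply each $m_\sigma^j$ by a rescaled copy of a fixed smooth cutoff that equals one on the core and vanishes near the boundary of its cube. Let $m$ be the sum of these functions. The null law has $E[y|x,z]=m(x)$ and the alternative law has $E[y|x,z]=g_\sigma(z)$.

**Proposition 5** *For small $c_*$, with prior probability tending to one, the null law lies in $\mathcal P_0$ and satisfies (A2), and the alternative law lies in $\mathcal P_a(c\delta)$.*

*Proof:* The pieces of $m$ have disjoint supports, and their derivatives of order $l\le\lceil s\rceil$ are bounded by $Cc_*H^{s-l}$. So $m\in\mathcal G_p^s$ and $|m|\le1/2$.

The density of $x$ lies between $2^p/4$ and $4\cdot2^p$ on the cores. A ball of radius $a\le1$ centred in a core meets the cores in volume at least $(a/8)^p$. To see this, argue in each coordinate, using the core itself when $a\le4H$ and the complete cubes inside the ball otherwise. So the law of $x$ is regular for $\kappa\ge4^{p+1}$.

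On $Z_k$, the density of $z$ lies between $1/8$ and $(4K/M)\sum_j\pi_k^j$. The variables $\pi_k^j\in[0,1]$ are independent over $j$, with mean $1/K$. By Chernoff's bound, the probability that one of these $K$ sums exceeds $2M/K$ is at most $K\exp\{-M/(3K)\}$. This tends to zero, since $K\le n$ and $M/n\ge n^c$. Outside that event the density of $z$ is between $1/8$ and $8$, so its law is regular.

The conditional density of $z$ given $x$ is at least

$$(1-2\lambda)\frac{2-\lambda}{2+\lambda}\ge1-3\lambda\ge\max(1/4,\,1-r^2).$$

Hence $\operatorname{Var}(g_\sigma(z)|x)\ge\frac14\delta^2\int\psi^2$. Also, the conditional law is a mixture of the uniform law, with weight $1-r^2$, and a probability law $Q_x$, with weight $r^2$. If $E\varphi(z)=0$, then

$$\operatorname{Var}(E[\varphi|x])=r^4\operatorname{Var}\Big(\int\varphi\,dQ_x\Big)\le r^4E\int\varphi^2dQ_x\le r^2E\varphi^2.$$

This is (A2). ∎

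Now observe a Poisson process of intensity $\tau F^j$ on each core times $[0,1]^q$, in the core's coordinates. Attach responses from the null or the alternative law. Let $\mathbb Q_0$ and $\mathbb Q_a$ be the resulting laws of the data, averaged over the prior.

**Proposition 6** *The total variation distance between $\mathbb Q_0$ and $\mathbb Q_a$ is at most $Cc_*+o(1)$.*

*Proof:* Let $\mathcal D$ be the set of observed regressors. It is independent of $\sigma$ and has the same law under both hypotheses. Let $\mathcal E$ be the event that no core contains more than $R$ points. Then

$$P(\mathcal E^c)\le M(4\tau)^{R+1}\le Cn\tau^R\to0.$$

On $\mathcal E$, compute the weights $w_i$ within each core. Off $\mathcal E$, set $w_i=1$. Let $\mathbb Q_w$ be the law under which, given $(\sigma,\mathcal D)$, the responses are independent with means $w_ig_\sigma(z_i)$.

We first compare $\mathbb Q_0$ with $\mathbb Q_w$, conditionally on $(\sigma,\mathcal D)$ and on $\mathcal E$. Under both laws the cores are independent. Relative to uniform signs, the responses in one core have the respective densities

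$$E\Big[\prod_i\{1+y_im(x_i)\}\,\Big|\,\sigma,\mathcal D\Big]\quad\text{and}\quad\prod_i\{1+y_iw_ig_\sigma(z_i)\}.$$

By Bayes' formula and (A.14), $E[m(x_i)|\sigma,\mathcal D]=w_ig_\sigma(z_i)$. So the constant and linear terms in the $y_i$ agree. The densities coincide if the core has at most one point. Otherwise they differ by at most $Cc_*^2H^{2s}$, and the second is at least $2^{-R}$. Their chi-squared divergence, and hence their Kullback–Leibler divergence, is then at most $Cc_*^4H^{4s}$.

The expected number of cores with two or more points is at most $CM\tau^2\le Cn^2H^p$. By (A.12), the expected total divergence on $\mathcal E$ is at most $Cc_*^4$.

Next we compare $\mathbb Q_w$ with $\mathbb Q_a$, conditionally on $\mathcal D$ alone. The intensity of the $x$-values in a core is at most $4\tau$. By (A.12) and (A.13), the expected sum of $1-w_i$ over all cores with at most $R$ points is bounded by

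$$M\sum_{k=2}^R\frac{(4\tau)^k}{(k-1)!}\int(1-w^{(k)})\le CM\tau^2u_*^p\le CN_*.$$

Given the regressors in one core, the expected number of points from other cores with $z$ in any specified $Z_k$ is at most $4M\tau/K=8n/K$. Let $n_i$ be as in Lemma B.3. If the core of point $i$ has at most $R$ points, Jensen's inequality bounds the conditional mean of $\min(1,\delta^2n_i)$ by

$$\min\{1,\delta^2(R+8n/K)\}\le C\min(1,n\delta^2/K),$$

where we used $K\le n$. By Lemma B.3, (A.11) and $\delta\le c_*\rho$, the expected divergence on $\mathcal E$ is at most

$$CN_*\delta^2\min(1,n\delta^2/K)\le Cc_*^2.$$

Pinsker's inequality, Jensen's inequality and the triangle inequality finish the proof. ∎

The total Poisson intensity is at least $M\tau=2n$. So there are at least $n$ points with probability $1-o(1)$, uniformly over the prior. Given the prior draw and the number of points, $n$ points selected at random form an i.i.d. sample from the corresponding law. Any test can be applied to these points. By Propositions 5 and 6, the sum of its two maximal error probabilities is at least $1-Cc_*-o(1)$. Taking $c_*$ small proves Theorem 3. ∎

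## Appendix B

This appendix collects the four lemmas used above.

**Lemma B.1** *Let $P$ be regular on $[0,1]^d$, and let $f$ differ from a member of $\mathcal G_d^s$ by a constant. Put $\operatorname{osc}_af(v)=\sup\{|f(v')-f(v)|:v'\in B(v,a)\cap[0,1]^d\}$. For $0<a\le H\le1$,*

$$\|\operatorname{osc}_af\|\le C(a/H)^{\min(s,1)}(\|f\|+H^s).$$

*Proof:* For $s\le1$, use $\operatorname{osc}_af\le La^s$. Let $s>1$ and take $v$ in the support of $P$. Let $T$ be the Taylor polynomial of degree $\lceil s\rceil-1$ of $\omega\mapsto f(v+H\omega)$ at zero, and let $|T|_*$ be its largest absolute coefficient. Then

$$\operatorname{osc}_af(v)\le C(a/H)|T|_*+Ca^s.$$

Conditionally on $B(v,H)$, the rescaled point $\omega$ has density at most $\kappa^2$ on $[-1,1]^d$. The Lebesgue measure of $\{\omega\in[-1,1]^d:|T(\omega)|<c|T|_*\}$ tends to zero with $c$, uniformly in $T$. Otherwise compactness would give a non-zero polynomial vanishing on a set of positive measure. So, for a small $c$, $|T|\ge c|T|_*$ with conditional probability at least $1/2$. It follows that

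$$|T|_*^2\le CH^{-d}\int_{B(v,H)}f^2dP+CH^{2s}.$$

Integrate over $v$, using Fubini's theorem and the upper bound on the density. ∎

**Lemma B.2** *Let $x$ have a regular law, let $O,O'$ be independent observations, and let $\mu=a^{-p}1\{|x-x'|\le a\}P\otimes P$ with $0<a\le1$. Both marginals of $\mu$ have $P$-densities between $1/\kappa$ and $2^p\kappa$. For $\Phi\in L^2(\mu)$, the statistic*

$$\frac1{n_0^2a^p}\sum_{i\in\mathcal S_1}\sum_{j\in\mathcal S_2}1\{|x_i-x_j|\le a\}\Phi(O_i,O_j)$$

*has mean $\int\Phi\,d\mu$ and variance at most*

$$\frac C{n^2a^p}\int\Phi^2d\mu+\frac Cn\int\big\{E[\Phi|O,x']^2+E[\Phi|O',x]^2\big\}d\mu.$$

*The last integral is at most $2\int\Phi^2d\mu$. The same holds with $(z,q)$ in place of $(x,p)$.*

*Proof:* The marginal density is $a^{-p}P(x'\in B(x,a))$. With $k=a^{-p}1\{|x-x'|\le a\}\Phi$, only terms sharing an index are correlated. So the variance is at most

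$$n_0^{-2}Ek^2+n_0^{-1}E\{E[k|O]^2+E[k|O']^2\}.$$

Here $Ek^2=a^{-p}\int\Phi^2d\mu$. In $E[k|O]$, replace $\Phi$ by $E[\Phi|O,x']$ and apply Cauchy–Schwarz with the marginal bound. Treat $E[k|O']$ in the same way. The bound on the last integral is Jensen's inequality. ∎

**Lemma B.3** *Fix finitely many points $z_i$ and weights $w_i\in[0,1]$. Let $g_\sigma$ be as in (A.10), with $\delta\le1/2$. Given $\sigma$, let the $y_i\in\{-1,1\}$ be independent, with means $g_\sigma(z_i)$ under $Q$ and $w_ig_\sigma(z_i)$ under $Q^w$. Let $n_i$ be the number of other points in the cube $Z_k$ that contains $z_i$. The laws of the responses, averaged over $\sigma$, satisfy*

$$\mathrm{KL}(Q^w\|Q)\le C\delta^2\sum_i(1-w_i)\min(1,\delta^2n_i).$$

*Proof:* Both laws factor over the cubes. Take a cube $Z_k$ with $j+1$ points and put $\vartheta_i=\delta\psi_k(z_i)$.

If $j\delta^2\ge1$, convexity bounds the divergence by its value given $\sigma_k$. This is at most

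$$\sum_i\frac{(1-w_i)^2\vartheta_i^2}{1-\vartheta_i^2}\le\frac43\delta^2\sum_i(1-w_i).$$

If $j\delta^2<1$, the density of $Q$ relative to uniform signs is

$$\sum_{|S|\text{ even}}\prod_{i\in S}\vartheta_iy_i=\frac12\prod_i(1+\vartheta_iy_i)+\frac12\prod_i(1-\vartheta_iy_i)\ge\prod_i(1-\vartheta_i^2)^{1/2}\ge c.$$

The products $\prod_{i\in S}y_i$ are orthonormal, and $(1-\prod_{i\in S}w_i)^2\le\sum_{i\in S}(1-w_i)$. The chi-squared divergence is therefore at most

$$C\sum_{|S|\ge2}\delta^{2|S|}\sum_{i\in S}(1-w_i)=C\delta^2\{(1+\delta^2)^j-1\}\sum_i(1-w_i)\le Cj\delta^4\sum_i(1-w_i).\qquad∎$$

**Lemma B.4** *Let $k\ge2$ and $J\ge0$ be integers. There are a random polynomial $T$, of degree less than $k$ and with coefficients bounded by $C_k(J+1)^{k-2}2^J$, and random functions $A_1,\dots,A_k:[0,1]^p\to[-1,1]$, such that*

$$\Lambda(x;x_1,\dots,x_k)=E\Big[T(x)\prod_{l=1}^kA_l(x_l)\Big]$$

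*is symmetric in $x_2,\dots,x_k$ and vanishes at $x=x_2,\dots,x_k$. Its value at $x=x_1$ is a weight $w^{(k)}\in[0,1]$ with*

$$\int(1-w^{(k)})\,dx_1\cdots dx_k\le C_k(J+1)^{k-2}2^{-pJ}.$$

*Proof:* Write $|\cdot|_2$ for the Euclidean norm. Let $\chi_0$ be smooth, radial and non-increasing, equal to one for $|v|_2\le\sqrt p$ and to zero for $|v|_2\ge2\sqrt p$. Then $\chi(v)=\chi_0(v)-\chi_0(2v)$ is non-negative and vanishes near zero. Also $\sum_{j\ge0}\chi(2^jv)=1$ for $0<|v|_2\le\sqrt p$. With $v_l=x_l-x_1$, define

$$\Lambda=\sum_{\substack{j_2,\dots,j_k\ge0\\j_2+\dots+j_k\le J}}\ \prod_{l=2}^k\chi(2^{j_l}v_l)\Big\{1-\frac{(x-x_1)\cdot v_l}{|v_l|_2^2}\Big\},$$

where a factor is zero if $v_l=0$. The symmetry and the zeros are immediate, and $w^{(k)}$ is a partial sum of a partition of unity. Since $\int\chi(2^jv)\,dv\le C2^{-pj}$, the omitted terms have total integral at most $C_k\sum_{j>J}(j+1)^{k-2}2^{-pj}$. This gives the stated bound.

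It remains to represent $\Lambda$ as an expectation. Let superscripts denote coordinates, and put $\chi^{(i)}(v)=\chi(v)v^i/|v|_2^2$. The factor with index $l$ and $j_l=j$ equals

$$\chi(2^jv_l)-2^j\sum_{i=1}^p(x^i-x_1^i)\,\chi^{(i)}(2^jv_l).$$

The functions $\chi$ and $\chi^{(i)}$ are smooth with compact support. By Fourier inversion, each is an integral of functions $\cos(\omega\cdot v+\vartheta)$ against a finite positive measure. By the addition formula, $\cos(2^j\omega\cdot(x_l-x_1)+\vartheta)$ is a sum of two products of a function of $x_1$ and a function of $x_l$, each bounded by one.

So the factor is an integral of terms $T_0(x)A(x_1)A'(x_l)$, with $T_0\in\{1,x^1,\dots,x^p\}$ and $|A|,|A'|\le1$, against a positive measure of mass at most $C2^j$. Multiplying the factors and summing gives a representation of $\Lambda$ with total mass at most

$$C_k\sum_{j\le J}(j+1)^{k-2}2^j\le2C_k(J+1)^{k-2}2^J.$$

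Normalize this measure to a probability and absorb its mass into $T$. ∎

## References

[S] The source paper, on a double kernel J-test for non-nested sets of regressors. My copy has no title page; I believe it is the working paper of M. A. Delgado, Q. Li and T. Stengos.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Davidson, R. and J. G. MacKinnon (1981). Several tests for model specification in the presence of alternative hypotheses. *Econometrica* 49.

Delgado, M. A. and T. Stengos (1994). Semiparametric specification testing of non-nested econometric models. *Review of Economic Studies* 61.

Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

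Fan, Y. and Q. Li (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. *Econometrica* 64.

Gerber, P. R. and Y. Polyanskiy (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.

Guerre, E. and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

Lapenta, E. and P. Lavergne (2022). Encompassing tests for nonparametric regressions. arXiv:2203.06685.

Lavergne, P., S. Maistre and V. Patilea (2015). A significance test for covariates in nonparametric regression. *Electronic Journal of Statistics* 9.

Lavergne, P. and Q. H. Vuong (1996). Nonparametric selection of regressors: the nonnested case. *Econometrica* 64.

Liao, Z. and X. Shi (2020). A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models. *Quantitative Economics* 11.

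Lundborg, A. R., I. Kim, R. D. Shah and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics* 52; arXiv:2211.02039.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
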